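# ADMISSIBLE WEIGHTS OF HYBRID METHODS FOR MULTIPLE-SETS SPLIT FEASIBILITY: A CRITERION FOR TWO PAIRS OF SETS, AND NO BOREL CRITERION FOR THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix anchoring parameters $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. We ask which weight sequences make the hybrid CQ method converge strongly to its intended solution for every consistent split feasibility problem with $N$ pairs of sets in Hilbert spaces. We give an explicit necessary and sufficient condition for $N=2$, and for every $N$ if only finite-dimensional problems are considered. For $N\ge3$ in arbitrary Hilbert spaces, we prove that these weight sequences form a complete coanalytic set. In particular, no Borel condition on the weights is both necessary and sufficient.

**Keywords.** Multiple-sets split feasibility problem; Viscosity approximation; Halpern iteration; Control sequence; Complete coanalytic set.

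**2020 Mathematics Subject Classification.** 47H09, 47J25, 03E15.

## 1. INTRODUCTION

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. The split feasibility problem of Censor and Elfving [1] asks for a point of one closed convex set whose image under $A$ lies in another. Its multiple-sets version [2] asks for a point of

$$\Gamma=\{x\in H_1:\ x\in C_i,\ Ax\in Q_i\ \text{ for }1\le i\le N\},$$

where $C_i\subset H_1$ and $Q_i\subset H_2$ are closed and convex. We always assume that $\Gamma\neq\emptyset$. Most methods for this problem are built from the mappings of Byrne's CQ algorithm [3],

$$S_i=P_{C_i}\big(I-\xi_iA^*(I-P_{Q_i})A\big),\qquad \xi_i>0,\quad \xi_i\|A\|^2<2 .$$

Their iterates need not converge in norm [4]. The usual remedy is to add an anchor or a viscosity term [5, 6, 7]. In this way Cheng, Srivastava and Yuan [8] arrived at the hybrid method

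$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_n\eta B)T_nx_n,\qquad T_n=\sum_{i=1}^N\mu_{n,i}S_i. \tag{1.1}$$

Here $f$ is $\rho$-Lipschitzian, $B$ is bounded and linear with $\langle Bx,x\rangle\ge\delta\|x\|^2$, and $\gamma,\eta>0$ satisfy $\eta\delta>\gamma\rho$. Each $\mu_n$ lies in the simplex $\Delta_N$ of probability vectors, and

$$\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty. \tag{1.2}$$

The intended limit is the unique $x^*\in\Gamma$ such that

$$\langle(\eta B-\gamma f)x^*,x^*-x\rangle\le0\qquad\text{for all }x\in\Gamma. \tag{1.3}$$

Two choices of weights are considered in [8]: positive weights of summable variation, and the cyclic order, in which $\mu_n$ runs periodically through the vertices of $\Delta_N$.

For a single averaged mapping, it is known that (1.2) is exactly what Halpern's iteration requires [9]. For several mappings there are many sufficient conditions on the weights. They cover fixed weights [10], the cyclic order [11], and controls with bounded gaps [12, 13]. The natural goal is a condition that is also necessary.

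Fix $\{\alpha_n\}$ satisfying (1.2). Call $\mu\in\Delta_N^{\mathbb N}$ **admissible** if (1.1) converges strongly to $x^*$ for all spaces, sets, operators, constants and starting points as above. For a finite set $I\subset\mathbb N$ put $\alpha(I)=\sum_{n\in I}\alpha_n$, and consider the following condition.

**(A)** For each $\varepsilon>0$ there is $n_0$ such that every finite interval $I\subset[n_0,\infty)$ with $\alpha(I)\ge\varepsilon$ satisfies $\sum_{n\in I}\mu_{n,i}\ge1$ for all $i$.

Theorem 3.1 shows that (A) is always necessary, and that it is sufficient when $N=2$ or $H_1$ is finite-dimensional. Our main result, Theorem 3.2, shows that for $N\ge3$ the admissible sequences form a complete coanalytic set.

A condition written with inequalities, limits, series and quantifiers over countable sets defines a Borel set. If it also asks for the existence of auxiliary sequences with such properties, it defines an analytic set. Hence, for $N\ge3$, no condition of either kind characterizes admissibility. The theorem of Solovay and Kaufman plays the same role for closed sets of uniqueness in harmonic analysis; see [15]. We know of no earlier result of this type for projection methods.

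Several earlier ideas enter the proofs. The treatment of weak limits goes back to Amemiya and Ando [16] and to Dye and Reich [17]. The finite-dimensional part of Theorem 3.1 is an anchored counterpart of [14]. Moving a unit vector along a curve with almost no loss of norm is the idea of Hundal's example [4]; see also [18]. Joining infinitely many such motions is the plan of [19, 20].

Section 2 collects known facts. In Section 3 we prove the criterion and then the main theorem.

## 2. PRELIMINARIES

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $F(S)$ for the fixed point set of $S$, and $\mathbb N=\{1,2,\dots\}$.

**Lemma 2.1.** ([3, 21]) *Each $S_i$ is nonexpansive, and $F(S_i)=C_i\cap A^{-1}Q_i$. There is $\sigma>0$ such that*

$$\|S_ix-z\|^2\le\|x-z\|^2-\sigma\|x-S_ix\|^2\qquad(x\in H_1,\ z\in F(S_i),\ 1\le i\le N).$$

**Lemma 2.2.** (Demiclosedness principle, [21]) *If $S$ is nonexpansive, $z_k\rightharpoonup z$ and $z_k-Sz_k\to0$, then $Sz=z$.*

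**Lemma 2.3.** (cf. [22]) *Let $a_n,b_n\ge0$, $\theta_n\in[0,1]$ and $\sum\theta_n=\infty$. If $a_{n+1}\le(1-\theta_n)a_n+\theta_nb_n$ for large $n$, then $\limsup a_n\le\limsup b_n$.*

A subset of a Polish space is *analytic* if it is the projection of a Borel subset of its product with another Polish space. It is *coanalytic* if its complement is analytic. A coanalytic set is *complete* if every coanalytic subset of $\mathbb N^{\mathbb N}$ is its preimage under a continuous map.

A *node* is a finite sequence $s=(s(1),\dots,s(k))$ of positive integers. A *tree* is a set of nodes closed under taking initial segments. Trees form a compact metrizable space under pointwise convergence of their indicator functions. A tree is *well-founded* if it has no infinite branch.

**Lemma 2.4.** ([23, Sections 14 and 27]) *The well-founded trees form a complete coanalytic set. A complete coanalytic set is not analytic, and hence is not Borel.*

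## 3. MAIN RESULTS

The choice $f\equiv u$, $B=I$, $\gamma=\eta=1$ turns (1.1) into Halpern's iteration

$$x_{n+1}=\alpha_nu+(1-\alpha_n)T_nx_n. \tag{3.1}$$

The following reduction uses an argument of Suzuki [24]; see also [25].

**Lemma 3.1.** *Fix the mappings $S_i$ and the weights. If (3.1) converges strongly to $P_\Gamma u$ for all $u$ and $x_1$, then (1.1) converges strongly to the solution of (1.3).*

*Proof.* Write (1.1) as $x_{n+1}=U_nx_n$. We have $\|I-tB\|\le1-t\delta+t^2\|B\|^2/2$ for $t\ge0$. So for large $n$ the map $U_n$ has Lipschitz constant at most $1-\alpha_n(\eta\delta-\gamma\rho)/2$.

Put $u=x^*-(\eta B-\gamma f)x^*$, so that $P_\Gamma u=x^*$, and let $\{z_n\}$ satisfy (3.1). Both $z_n$ and $T_nz_n$ tend to $x^*$. Hence

$$U_nz_n-z_{n+1}=\alpha_n\big(\gamma f(z_n)-\eta BT_nz_n+T_nz_n-u\big)=o(\alpha_n).$$

Lemma 2.3 gives $x_n-z_n\to0$. □

From now on $\{x_n\}$ satisfies (3.1), and $x^*=P_\Gamma u$. The sequence is bounded, since $\|x_n-x^*\|\le\max\{\|x_1-x^*\|,\|u-x^*\|\}$. For $z\in\Gamma$ and an interval $I=[p,q)$ put

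$$E_z(I)=\sum_{n\in I}\big(\|x_n-z\|^2-\|T_nx_n-z\|^2\big).$$

Lemma 2.1, convexity and (3.1) give

$$\sigma\sum_{n\in I}\sum_i\mu_{n,i}\|x_n-S_ix_n\|^2\le E_z(I)=\|x_p-z\|^2-\|x_q-z\|^2+O(\alpha(I)). \tag{3.2}$$

For every $v\in H_1$ we also have

$$\|x_{n+1}-v\|\le\|x_n-v\|+\sum_i\mu_{n,i}\|S_iv-v\|+\alpha_n\|u-v\|. \tag{3.3}$$

Let $W$ be the closed convex hull of $\{x_n\}$. It is bounded and separable. Choose a dense sequence $\{z_j\}$ in $(\Gamma\cap W)\cup\{x^*\}$, and put $\bar z=\sum_j2^{-j}z_j\in\Gamma$ and $E=E_{\bar z}$.

Call a sequence of intervals $I_k$ *quiet* if $\alpha(I_k)+E(I_k)\to0$. By (3.2), $\|x_{n+1}-x_n\|\to0$ uniformly on quiet intervals.

**Lemma 3.2.** *Let $[p_k,q_k)$ be quiet, $x_{p_k}\rightharpoonup v$ and $x_{q_k}\rightharpoonup v'\in\Gamma$. If $\|x_{q_k}-v\|\le\|x_{p_k}-v\|+o(1)$, then $v=v'$.*

*Proof.* The function $z\mapsto E_z(I)$ is affine, and it is nonnegative on $\Gamma$. Thus $E_{z_j}\le2^jE$. By (3.2),

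$$\Phi_k(z):=\|x_{q_k}-z\|^2-\|x_{p_k}-z\|^2\to0$$

for each $z=z_j$. The functions $\Phi_k$ are uniformly Lipschitzian and $v'\in\Gamma\cap W$, so $\Phi_k(v')\to0$. Finally,

$$\Phi_k(v)-\Phi_k(v')=2\langle x_{q_k}-x_{p_k},v'-v\rangle\to2\|v'-v\|^2,$$

whereas $\limsup\Phi_k(v)\le0$. □

**Lemma 3.3.** *Divide $\mathbb N$ into consecutive finite intervals $I_k$ with $\alpha(I_k)\to0$, and let $I_k'\subset I_k$ satisfy $\alpha(I_k')/\alpha(I_k)\to1$. Suppose that along every subsequence with $E(I_k)=O(\alpha(I_k))$, and for every choice of $p_k\in I'_k$, all weak cluster points of $\{x_{p_k}\}$ lie in $\Gamma$. Then $x_n\to x^*$.*

*Proof.* Put $D_n=\|x_n-x^*\|^2$ and $b_n=\max\{0,\langle u-x^*,x_{n+1}-x^*\rangle\}$. Then $D_{n+1}\le(1-\alpha_n)D_n+2\alpha_nb_n$. Write $I_k=[p,q)$ and $\theta_k=1-\prod_{n\in I_k}(1-\alpha_n)$, so that $\theta_k/\alpha(I_k)\to1$.

Fix $\varepsilon>0$. If $k$ is large and $E(I_k)\le\alpha(I_k)/\varepsilon$, then $b_n\le\varepsilon$ on $I_k'$. This follows from the hypothesis, because $\langle u-x^*,z-x^*\rangle\le0$ for $z\in\Gamma$. In the remaining case $\alpha(I_k)<\varepsilon E(I_k)$. So in both cases, for large $k$,

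$$D_q\le(1-\theta_k)D_p+M\varepsilon\,(\theta_k+E(I_k)),$$

with $M$ independent of $\varepsilon$. By (3.2), the numbers $V_n=D_n+M\varepsilon\|x_n-\bar z\|^2$ satisfy

$$V_q\le(1-\theta_k)V_p+M'\varepsilon\theta_k,$$

with $M'$ independent of $\varepsilon$. Apply Lemma 2.3 and let $\varepsilon\to0$. This gives convergence along the left endpoints of the intervals. Inequality (3.3) with $v=x^*$ gives it along the whole sequence. □

**Theorem 3.1.** *Assume (1.2). Every admissible weight sequence satisfies* (A). *Conversely, if* (A) *holds and either $N=2$ or $\dim H_1<\infty$, then (1.1) converges strongly to the solution of (1.3).*

*Proof.* We argue in four steps.

**Step 1. Condition (A) is necessary.** If it fails, there are $i$, $\varepsilon>0$ and arbitrarily late intervals $I=[p,q)$ with $\alpha(I)\ge\varepsilon$ and $\sum_I\mu_{n,i}<1$.

Take $H_1=H_2=\mathbb R$, let $A$ be the identity, and put $Q_i=\{0\}$ and $\xi_i=1/2$. Let all other sets be $\mathbb R$, and let $u=1$ and $x_1=0$. Then $\Gamma=\{0\}$ and

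$$x_{n+1}=\alpha_n+(1-\alpha_n)(1-\mu_{n,i}/2)x_n .$$

It follows that $x_q\ge\frac12(1-e^{-\varepsilon})$.

**Step 2. Choice of the intervals.** Assume (A). Cut $\mathbb N$ successively into the shortest intervals on which every index has total weight at least $1$. Their $\alpha$-masses tend to $0$.

We group these intervals as follows. Let $\varepsilon$ be the largest mass among those not yet used. Let $I_k'$ be the shortest union of the next ones with mass at least $\sqrt\varepsilon$, and obtain $I_k$ by adding one more. Then $\alpha(I_k)\to0$ and $\alpha(I_k')/\alpha(I_k)\to1$.

By Lemmas 3.1 and 3.3, it remains to consider a quiet subsequence with $p_k\in I_k'$ and $x_{p_k}\rightharpoonup v$, and to prove that $v\in\Gamma$. Put $r_i(n)=\|x_n-S_ix_n\|$. Choose $\varepsilon_k\to0$ with $E(I_k)/\varepsilon_k^2\to0$. By (3.2),

$$\sum\{\mu_{n,i}:\ n\in I_k,\ r_i(n)>\varepsilon_k\}\to0. \tag{3.4}$$

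**Step 3. The case $N=2$.** For large $k$, (3.4) gives $\min_ir_i(n)\le\varepsilon_k$ for every $n\in I_k$. We may assume that $r_1(p_k)\le\varepsilon_k$, so that $v\in F(S_1)$.

Let $q_k\ge p_k$ be the first time at which $r_2(q_k)\le\varepsilon_k$. It lies in $I_k$, by (3.4) and the choice of $I_k\setminus I_k'$. Either $q_k=p_k$ or $r_1(q_k-1)\le\varepsilon_k$. Hence $r_1(q_k)\to0$, and a subsequence of $x_{q_k}$ converges weakly to some $v'\in\Gamma$.

By (3.4), the total weight of the index $2$ on $[p_k,q_k)$ tends to $0$. Now (3.3) and Lemma 3.2 give $v=v'$.

**Step 4. The finite-dimensional case.** Here $x_{p_k}\to v$. Suppose that $Z=\{i:S_iv\ne v\}$ is nonempty. On some ball about $v$, the functions $\|x-S_ix\|$ with $i\in Z$ are bounded away from $0$.

By (3.4), these indices receive total weight $o(1)$ at the times in $I_k$ when $x_n$ is in this ball. By (3.3), the sequence therefore stays in the ball from time $p_k$ to the end of $I_k$. This is impossible, since every index has weight at least $1$ on $I_k\setminus I_k'$. □

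**Remark 3.1.** The weights $\mu_n=(1-2^{-n},2^{-n})$ are positive and have summable variation, but they violate (A). Thus [8, Theorem 3.1] needs a further hypothesis. Its proof takes the limiting weights to be positive.

We now prepare the main theorem. The first lemma limits how far one CQ mapping can move a point with a given loss of squared distance to a solution.

**Lemma 3.4.** *Let $S=S_i$. There is a constant $M$ such that, for all $x\in H_1$, $z\in\Gamma$ and $\ell\ge1$,*

$$\|x-S^\ell x\|^2\le M(1+\log\ell)\big(\|x-z\|^2-\|S^\ell x-z\|^2\big).$$

*Proof.* Denote the last factor by $D$. Put $y_k=S^kx$, $\lambda=\xi_i\|A\|^2$ and $h(y)=\frac{\xi_i}2d(Ay,Q_i)^2$. We have $\langle\nabla h(y),y-z\rangle\ge2h(y)$ and $\|\nabla h(y)\|^2\le2\lambda h(y)$. Therefore

$$(4-2\lambda)\sum_{k<\ell}h(y_k)\le D.$$

For $k\ge1$ the point $y_k$ lies in $C_i$. The descent inequality for a projected gradient step then gives

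$$(1-\lambda/2)\|y_{k+1}-y_k\|^2\le h(y_k)-h(y_{k+1}).$$

Multiplying by $k$ and summing, we obtain $\sum_{k=1}^{\ell-1}k\|y_{k+1}-y_k\|^2\le D/(2-\lambda)^2$. Also $\|y_1-y_0\|^2\le D/\sigma$. The Cauchy–Schwarz inequality completes the proof. □

The divergent examples will lie in $X=\ell^2$. Each step of their construction uses finitely many coordinates. A *new* vector is one supported on coordinates not used before.

**Definition 3.1.** A *run* of length $\ell\ge1$ consists of a start $y_0\in X$, *points* $y_1,\dots,y_\ell$ of norm at most $2$, and *normals* $\nu_1,\dots,\nu_\ell$, such that

$$y_{k-1}-y_k=\langle\nu_k,y_k\rangle\nu_k,\qquad \langle\nu_k,y_k\rangle=\max_l\langle\nu_l,y_k\rangle>0\qquad(1\le k\le\ell).$$

The numbers $\langle\nu_k,y_k\rangle$ are its *heights*.

Runs will become orbits of CQ mappings. The first kind matches the logarithm in Lemma 3.4.

**Lemma 3.5.** (Spiral runs) *Let $x,x'$ be unit vectors at an angle $\vartheta\in(0,1]$. For every sufficiently large $\Lambda$ there is a run of length at most $e^{3\Lambda\vartheta}$ that starts within $10\vartheta/\Lambda$ of $x$, ends at $x'$, and has the following properties.*

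(i) *Its points are nonnegative combinations of $x$ and $x'$.*

(ii) *Each $-\nu_k$ is a positive multiple of $x'-x+\lambda p$ for some $p\in[x,x']$ and $|\lambda|\le2\vartheta^2$.*

(iii) *$\max_k\|\nu_k\|\to0$ as $\Lambda\to\infty$.*

*Proof.* Identify the plane with $\mathbb C$ so that $x=1$ and $x'=e^{i\vartheta}$. For $0\le\theta\le\vartheta$ put

$$\nu(\theta)=e^{-\Lambda(\theta+\vartheta/2)}(1-i\Lambda)e^{i\theta}.$$

These will be the normals, so (iii) is clear.

Let $y$ have argument $\theta\in[0,\vartheta]$. As a function of $t$, the number $\langle\nu(\theta-t),y\rangle$ is a positive multiple of $e^{\Lambda t}(\cos t-\Lambda\sin t)$. The derivative of this expression is $-(1+\Lambda^2)e^{\Lambda t}\sin t$, so its maximum on $[-1,1]$ is at $t=0$. Define the predecessor of $y$ to be

$$y+\langle\nu(\theta),y\rangle\nu(\theta)=y\,(1+w-i\Lambda w),\qquad w=e^{-\Lambda(2\theta+\vartheta)}.$$

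For large $\Lambda$ we have $\Lambda^2w\le\vartheta$. Passing to the predecessor then lowers the argument by an amount $b\in[\Lambda w/2,\Lambda w]$. It raises the logarithm of the modulus by at most $2w\le4b/\Lambda$.

Begin at $x'$ and take predecessors until the argument first becomes negative. This takes at most $1+2\vartheta e^{3\Lambda\vartheta}/\Lambda$ steps. The last vector has argument in $[-\vartheta/\Lambda,0)$ and modulus in $[1,e^{8\vartheta/\Lambda}]$. Reversing the order gives a run with the stated length and start, and it satisfies (i).

For (ii), put $\psi=\theta-\vartheta/2$. Then $x'-x=2\sin(\vartheta/2)(i\cos\psi+\sin\psi)e^{i\theta}$. Thus $-\nu(\theta)$ is a positive multiple of $x'-x+\lambda'e^{i\theta}$, where $|\lambda'|\le\vartheta(\vartheta/2+1/\Lambda)\le\vartheta^2$. Finally, $e^{i\theta}=p/|p|$ for some $p\in[x,x']$ with $|p|\ge1/2$. □

**Lemma 3.6.** (Straight runs) *Let $y(\theta)$ describe an arc of a circle on the unit sphere, parametrized by its central angle, of total angle at most $\pi$. Divide it into equal parts of sufficiently small angle $h$. For each part $[\theta,\theta+h]$ there is a run with the following properties.*

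(i) *It starts at $y(\theta)$ and ends within $h^2$ of $y(\theta+h)$. Its points are nonnegative combinations of these two vectors.*

(ii) *It has a single normal, which may be any prescribed positive multiple of $y(\theta)-\langle y(\theta),y(\theta+h)\rangle y(\theta+h)$.*

(iii) *This normal has nonpositive inner product with the points of all later runs on the arc.*

*Proof.* If the circle has radius $R$, then $\langle y(\theta),y(\theta+t)\rangle=\chi(t):=1-R^2(1-\cos t)$. The vector $b=y(\theta)-\chi(h)y(\theta+h)$ is orthogonal to $y(\theta+h)$. If $\nu$ is a positive multiple of $b$, then

$$y_k=\chi(h)y(\theta+h)+(1+\|\nu\|^2)^{-k}b$$

defines a run with normal $\nu$. Since $1-\chi(h)\le h^2/2$, a long enough run satisfies (i).

The function $1-\cos t$ is superadditive on $[0,\pi]$. So for $t\ge0$ and $t+h\le\pi$,

$$\langle b,y(\theta+h+t)\rangle=\chi(h+t)-\chi(h)\chi(t)\le0 .$$

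This proves (iii). □

We must fit infinitely many runs into only three mappings. The next definition records the inequalities that make this possible. Subscripts of $\mathcal P$, $\mathcal D$ and $\tau$ are read modulo $3$. We say that $d$ is *positive on* $p$ if $\langle d,p\rangle>0$.

**Definition 3.2.** A *configuration* consists of a path $v_0,\dots,v_K$ with $3\mid K$, a *target* $m$, and, for $i=1,2,3$, compact sets $\mathcal P_i,\mathcal D_i$ and a vector $\tau_i$. Together they use finitely many coordinates of $X$, and they satisfy the following conditions.

(C1) $v_k\in\mathcal P_k\cap\mathcal P_{k+1}$ for $0\le k\le K$; $v_k-v_{k-1}\in\mathcal D_k$ for $1\le k\le K$; and $m-v_K\in\mathcal D_1$.

(C2) Every vector of $\mathcal D_i\cup\{\tau_i\}$ is positive on every vector of $\mathcal P_i$, and $\tau_1+\tau_2+\tau_3=0$.

(C3) The target is free.

Here a vector $x$ is *free* if every vector of $\mathcal D_1\cup\mathcal D_2\cup\mathcal D_3$ is positive on $x$, and $x\perp\tau_i$ for all $i$. *Edge $k$* joins $v_{k-1}$ to $v_k$. Its *letter* is the residue of $k$ in $\{1,2,3\}$.

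**Lemma 3.7.** *Given a configuration, let $\mathcal M$ be a finite set of free vectors containing $m$ and $m'$. Suppose that $m'-m$ is positive on $\mathcal M$. For every sufficiently large multiple $J$ of $3$, we can add $J$ vertices to the path and enlarge the sets $\mathcal P_i,\mathcal D_i$ to obtain a configuration with target $m'$. With $\omega=J^{-2/3}$, it has the following properties.*

(i) *The vectors of $\mathcal M$ remain free, and each $\tau_i$ changes only by a new vector.*

(ii) *$v_{K+j}=m+\frac{j-1}J(m'-m)+\omega o_j$ for $1\le j\le J$. The sequence $o_j$ has period $3$ and does not depend on $J$. It lies in the span of the old $\tau_i$ and of new vectors.*

(iii) *$\mathcal D_2$ contains $v_{K+2}-v_{K+1}+\lambda p$ whenever $|\lambda|\le\omega^{7/4}$ and $p\in[v_{K+1},v_{K+2}]$.*

*Proof.* Take new unit vectors $b_1,b_2,b_3$ with sum $0$, orthogonal to $\mathcal M$, and read their subscripts modulo $3$. Put

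$$o_1=b_1,\qquad o_2=b_2+\tau_2,\qquad o_3=b_3-\tau_1 .$$

Define the vertices by (ii). Add to $\mathcal P_i$ and $\mathcal D_i$ exactly the vectors required by (C1) and (iii).

The old elements of $\mathcal D_i$ are uniformly positive on $[m,m']$. Hence they are positive on the added vertices when $J$ is large. The vector $v_{K+1}-v_K$ tends to the old element $m-v_K$ of $\mathcal D_1$. So it is positive on the old $\mathcal P_1$, on $\mathcal M$, and on the added vertices.

Every other added element of $\mathcal D_i$, including $m'-v_{K+J}$, has the form

$$d=\omega(\tau_i+b)+\omega^{3/2}(m'-m)+O(\omega^{7/4}),$$

where $b$ is a bounded combination of $b_1,b_2,b_3$. For $p$ in the old $\mathcal P_i$,

$$\langle d,p\rangle=\omega\langle\tau_i,p\rangle+O(\omega^{3/2})>0 .$$

Next let $p=x\in\mathcal M$, or let $p=x+\omega o_j$ with $x\in[m,m']$. Since $\tau_i+b\perp x$,

$$\langle d,p\rangle=\omega^{3/2}\langle m'-m,x\rangle+O(\omega^{7/4})>0 .$$

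All these estimates are uniform, by compactness.

Finally, replace $\tau_i$ by $\tau_i+L(b_{i-1}+b_i)$. The sum remains $0$. The inner products with the old points and with $\mathcal M$ do not change. The inner product with an added vertex $v_{K+j}\in\mathcal P_i$ is $\omega(\langle\tau_i,o_j\rangle+L/2)$, which is positive for large $L$. □

**Theorem 3.2.** *Let $N\ge3$, and fix any sequence $\{\alpha_n\}$ satisfying (1.2). The admissible weight sequences form a complete coanalytic subset of $\Delta_N^{\mathbb N}$. In particular, this set is neither Borel nor analytic. For $N=3$, the same holds for the admissible orders in $\{1,2,3\}^{\mathbb N}$, that is, when every $\mu_n$ is a vertex of $\Delta_3$.*

*Proof.* We first show that the set is coanalytic. We then construct a continuous map $\mathcal T\mapsto\mu^{\mathcal T}$ from trees to weight sequences such that

$$\mu^{\mathcal T}\text{ is admissible}\iff\mathcal T\text{ is well-founded}. \tag{3.5}$$

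The theorem will follow from Lemma 2.4.

**Step 1. The admissible sequences form a coanalytic set.**

By Lemma 3.1, a sequence that is not admissible fails for some instance of (3.1). Take closed separable subspaces of $H_1$ and $H_2$ that are stable under $A$, $A^*$ and the projections, the first containing $u$, $x_1$ and $P_\Gamma u$. Restrict the problem to them and add orthogonal copies of $\ell^2$. We may thus assume that $H_1=H_2=\ell^2$.

Encode $A$ by its matrix, and each set by a sequence whose closed convex hull it is. The projection onto such a hull is the pointwise limit of the projections onto the hulls of the initial segments. Hence each $x_n$ is a Borel function of the weights and the data.

Consider the triples $(\mu,\text{data},z)$ for which $z\in\Gamma$ and $\{x_n\}$ does not converge strongly to a point $x\in\Gamma$ with $\|x-u\|\le\|z-u\|$. They form a Borel set. Its projection is the set of sequences that are not admissible.

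**Step 2. We attach an interval of times and a word to every nonempty node.**

The words use the letters $1,2,3$. The letters $1$ and $2$ stand for the corresponding vertices of $\Delta_N$. The letter $3$ stands for equal weights on $3,\dots,N$.

We also construct a configuration $\Sigma_s$ for every node $s$, and denote the length of its path by $K_s$. For the empty node, take $m$ with $\|m\|=1/100$ and new unit vectors $b_1,b_2,b_3$ with sum $0$. Put $K=0$ and

$$v_0=\frac m2+\frac{b_3}{400},\qquad \tau_i=b_{i-1}+b_i,$$

$$\mathcal P_1=\mathcal P_3=\mathcal D_3=\{v_0\},\qquad \mathcal D_1=\{m-v_0\},\qquad \mathcal P_2=\mathcal D_2=\emptyset .$$

This is a configuration. Put $u=v_0/\|v_0\|^2$.

Enumerate the nonempty nodes as $s_1,s_2,\dots$, each after its proper initial segments. Suppose that all nodes before $s=s_j$ have been treated. Each such node $t$ has received a number $a_t>0$, finitely many runs, and a finite interval $G_t$ of times. Choose $\varepsilon_j\in(0,1)$ smaller than half of every height constructed so far, and smaller than $a_t/(40|G_t|)$ for each such $t$.

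Let $s$ have length $k$, and let $s^-$ be obtained by deleting its last entry. Whenever Lemma 3.7 is used below, take $J$ so large that $\|\omega o_i\|\le1/10$.

*(a) A marked edge.* Let $m^-$ be the target of $\Sigma_{s^-}$, and put $m=(1+2^{-k-2})m^-$. Apply Lemma 3.7 with $\mathcal M=\{m^-,m\}$ to obtain a configuration $\Sigma$ with target $m$. Mark the edge $K_{s^-}+2$.

Let $\vartheta_k$ be the angle between the images of its endpoints under $v\mapsto(v,\sqrt{1-\|v\|^2})$. Then $0<\vartheta_k=O(\omega)$. Choose $J$ so large that

$$2\vartheta_k^2\le\omega^{7/4},\qquad 30\,s(k)\vartheta_k^2\le2^{-k}/20. \tag{3.6}$$

The path of $\Sigma$ now has $k$ marked edges, one from each nonempty initial segment of $s$. Their angles are $\vartheta_1,\dots,\vartheta_k$, and they all have the letter $2$.

*(b) The number $a=a_s$.* Choose $0<a\le\min\{1/j,\|v_0\|^2/100\}$ so small that, for every $l\le k$, Lemma 3.5 applies to $\vartheta_l$ and

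$$\Lambda_l=\frac1{3a\,s(l)\vartheta_l}$$

and gives normals of norm less than $\varepsilon_j$. Put $\zeta=a/40$.

*(c) The path for later nodes.* Take a new vector $e$ with $\|e\|=\|m\|$. For a large integer $L$ put $\theta=(\operatorname{arccot}\zeta)/L$ and

$$m_l=(\cos2\theta)^{-l}\big(\cos(l\theta)\,m+\sin(l\theta)\,e\big),\qquad 0\le l\le L.$$

These vectors are free in $\Sigma$, and $m_{l+1}-m_l$ is positive on $m_l,\dots,m_L$. Choose $L$ so that $(\cos2\theta)^{-L}\le1+2^{-k-2}$.

Apply Lemma 3.7 successively with $\mathcal M=\{m_l,\dots,m_L\}$. We obtain a configuration $\Sigma'$ whose target $m'=m_L$ is a positive multiple of $\zeta m+e$. The growth factors in (a) and (c) ensure that $\|m\|$ and $\|m'\|$ are less than $1/50$ for every node.

*(d) The path for the present node.* Combine the path, target and sets $\mathcal D_i$ of $\Sigma$ with the sets $\mathcal P_i$ and vectors $\tau_i$ of $\Sigma'$. This is a configuration, because these $\tau_i$ are orthogonal to $m$. They are also orthogonal to $e$.

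Take a new vector $g$ with $\|g\|=\|m\|$, and put

$$w_1=2m+3g,\qquad w_2=\zeta m+3\zeta e+5g .$$

The vectors $m,m',w_1,w_2$ are free, and $w_1-m$ is positive on all four. The vector $w_2-w_1$ is positive on $w_1$, $w_2$ and $m'$. Indeed,

$$\langle w_2-w_1,w_1\rangle=(2+2\zeta)\|m\|^2,\qquad \langle w_2-w_1,\zeta m+e\rangle=(\zeta+\zeta^2)\|m\|^2 .$$

Two applications of Lemma 3.7 give a configuration $\Sigma''$ with target $w_2$ in which $m'$ is free. Denote its path by $v_0,\dots,v_K$ and its sets by $\mathcal P_i'',\mathcal D_i''$. All vertices have norm at most $1/2$. Taking the last $J$ large, we also have $\|v_{K-1}-5g\|\le\zeta$.

By Lemma 3.7(ii), each edge $r$ satisfies

$$v_{r-1},v_r\perp g\qquad\text{or}\qquad\langle v_r-v_{r-1},g\rangle>0. \tag{3.7}$$

*(e) The runs.* Take new unit vectors $c_0,\dots,c_{K-1}$, called *clocks*. Let $c_r=c_{r-1}$ if edge $r$ is marked. Apart from these identifications, the clocks are mutually orthogonal. Put

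$$\kappa_r=\sqrt{1-\|v_r\|^2},\qquad\hat v_r=v_r+\kappa_rc_r .$$

The *shadow* of a vector is its component orthogonal to the clocks.

On the $l$th marked edge, say edge $r$, use the spiral run from $\hat v_{r-1}$ to $\hat v_r$ with parameter $\Lambda_l$. By (3.6) and Lemma 3.7(iii), the shadow of each $-\nu$ is a positive multiple of an element of $\mathcal D_2''$.

On an unmarked edge $r<K$, let $p$ and $q$ be the unit vectors in the directions of $\hat v_r-\hat v_{r-1}$ and $\kappa_rc_{r-1}+\kappa_{r-1}c_r$. Then $p\perp q$ and $\langle\hat v_r,q\rangle>0$. So $\hat v_{r-1}$ and $\hat v_r$ are the endpoints of an arc on the unit sphere of the form

$$y(\theta)=o+R(q\cos\theta+p\sin\theta),\qquad |\theta|\le\theta_0<\pi/2,\qquad o\perp p,q .$$

Its shadow is

$$\frac{v_{r-1}+v_r}2+\frac{\sin\theta}{\sin\theta_0}\cdot\frac{v_r-v_{r-1}}2 .$$

Use straight runs on this arc. Since $\cos\theta\ge\cos\theta_0>0$, the shadow of each $-\nu$ is a positive multiple of a vector $v_r-v_{r-1}+O(h)$ in the span of $v_{r-1}$ and $v_r$.

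In view of (3.7), a small enough $h$ gives the following property for every edge $r<K$, marked or not.

**(P)** The shadows of the points on edge $r$ are nonnegative combinations of elements of $\mathcal P_r''$. The shadow of each $-\nu$ is a positive multiple of a vector $d$ that is positive on $\mathcal P''_r\cup\{m'\}$ and satisfies $\langle d,g\rangle\ge0$.

Define $\Sigma_s$ by adding these finitely many vectors $d$ to the corresponding sets $\mathcal D_r$ of $\Sigma'$. By (P), this is again a configuration.

Replace the last edge $K$, whose letter is $3$, by a *return edge*. Put

$$y^+=5g+\sqrt{1-25\|g\|^2}\,c_{K-1},\qquad y^-=\frac{\hat v_0-au}{1-a}.$$

Then $y^-$ is a positive combination of $v_0$ and $c_0$, and $y^-\perp y^+$. Since $\langle u,\hat v_0\rangle=1$, we have $1\le\|y^-\|\le1+a/20$. Also $\|\hat v_{K-1}-y^+\|\le2\zeta=a/20$.

Use straight runs on the quarter of a great circle from $y^+$ to $y^-/\|y^-\|$. On this edge, each $-\nu$ is a nonnegative combination of $-y^+$ and $y^-$.

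Take all subdivisions so fine that the errors $h^2$ in Lemma 3.6 add up to at most $a/20$. By (3.6), the errors at the starts of the spiral runs also add up to at most $a/20$. Thus, taken in their natural order,

$$\text{the runs lead from }\hat v_0\text{ to }y^-\text{ with jumps of total length at most }a/5. \tag{3.8}$$

It remains to fix the norms of the normals of the straight runs. Go through these runs in order. Make each norm less than $\varepsilon_j$, and less than half of every height of the spiral runs of $s$ and of the preceding straight runs.

Let $\ell_r$ be the total length of the runs on edge $r$. The *loop* of $s$ is the word

$$1^{\ell_1}2^{\ell_2}3^{\ell_3}1^{\ell_4}\cdots3^{\ell_K}.$$

By Lemma 3.5,

$$\log\ell_r\le\frac1{a\,s(k)}\qquad\text{for }r=K_{s^-}+2. \tag{3.9}$$

Note that this position $r$ depends only on $s^-$.

*(f) The interval $G_s$.* Leave at least three unused times before $G_s$, after all earlier intervals. Start $G_s$ so late that $\alpha_n\sum_r\ell_r\le a^2$ from then on.

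A *round* consists of a *wait* followed by the loop. During the wait, the letter $3$ is repeated until the product of the factors $1-\alpha_n$ is first at most $1-a$. Let $G_s$ consist of $\lceil j/a\rceil$ consecutive rounds. If $I$ is a round and $I'$ is its wait, then

$$a\le\alpha(I')\le2a,\qquad\alpha(I\setminus I')\le a^2. \tag{3.10}$$

This completes the induction.

**Step 3. We define $\mu^{\mathcal T}$.**

On $G_s$ with $s\in\mathcal T$, use the rounds of $s$. At every other time $n$, use the letter $n\bmod3$. Each $\mu_n^{\mathcal T}$ depends on the membership of at most one node in $\mathcal T$. Hence the map is continuous. For $N=3$, its values are orders.

**Step 4. If $\mathcal T$ is well-founded, then $\mu^{\mathcal T}$ is admissible.**

Consider an arbitrary instance of (3.1), with an arbitrary anchor. We apply Lemma 3.3. Its intervals are the rounds of the nodes in $\mathcal T$, with $I'$ the wait, together with cyclic pieces of length $3$, $4$ or $5$, with $I'=I$. The conditions on $\alpha$ follow from (3.10).

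Take a subsequence with $E(I)=O(\alpha(I))$, and times $p\in I'$ with $x_p\rightharpoonup v$. We suppress the index of the subsequence. We must show that $v\in\Gamma$.

*Case 1. Infinitely many of the intervals are cyclic pieces.* These have bounded length and contain all three letters. By (3.2), $x_p-S_ix_p\to0$ along them for every $i$. Hence $v\in\Gamma$.

*Case 2. The intervals are eventually rounds.* We may assume that they belong to distinct nodes of $\mathcal T$. Consider the nodes that have infinitely many of these as extensions. They form a nonempty subtree of $\mathcal T$. Since $\mathcal T$ is well-founded, this subtree has a maximal element $t$.

Let $t$ have length $l-1$. After passing to a subsequence, all our nodes $s$ properly extend $t$, and $s(l)\to\infty$. Their $l$th marked edges all have the same position $r=K_t+2$. As in (3.9), the choice of $\Lambda_l$ gives $a_s\log\ell_r\le1/s(l)\to0$.

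Put $p_0=p$. For $1\le i\le r+1$, let $p_i$ be the time at which the $i$th block of the loop begins. We may assume that $x_{p_i}\rightharpoonup z^i$ for each $i$. By (3.2) and Lemma 2.2, $z^i$ is fixed by the mappings used at time $p_i$. For $i\ge1$, it is also fixed by those used at time $p_i-1$.

On $[p_r,p_{r+1})$ only $S_2$ is used. So $x_{p_{r+1}}=S_2^{\ell_r}x_{p_r}+O(a_s)$. By (3.2) and Lemma 3.4 with $z=\bar z$,

$$\|x_{p_{r+1}}-x_{p_r}\|^2=O\big(a_s(1+\log\ell_r)\big)\to0 .$$

Thus $z^r=z^{r+1}$. The blocks $r-1$, $r$ and $r+1$ have the letters $1$, $2$ and $3$, so $z^r\in\Gamma$.

Now suppose that $i<r$ and $z^{i+1}\in\Gamma$. Every mapping used on $[p_i,p_{i+1})$ fixes $z^i$. By (3.3) and Lemma 3.2, $z^i=z^{i+1}$. Backward induction gives $v=z^0\in\Gamma$.

Lemmas 3.3 and 3.1 show that $\mu^{\mathcal T}$ is admissible.

**Step 5. An infinite branch of $\mathcal T$ determines a feasibility problem.**

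Fix such a branch, and consider only the runs of its nodes. For $i=1,2,3$ put

$$\phi_i(y)=\sup\big(\{0\}\cup\{\langle\nu,y\rangle:\ \nu\text{ is a normal of a run with letter }i\}\big).$$

All normals have norm less than $1$, so $\phi_i$ is continuous and sublinear. Take $H_1=H_2=X\oplus\mathbb R$, $A=I$, $\xi_i=1$, and

$$C_i=X\times\{0\},\qquad Q_i=\{(y,t):t\ge\phi_i(y)\}.$$

For $i>3$, repeat the third pair. Then $0\in\Gamma$. We identify $X$ with $X\times\{0\}$.

List the runs node by node along the branch. Within a node, put the spiral runs first and then the straight runs in their natural order. Call a nonnegative combination of $v_0$ and the clock $c_0$ of a node a *waiting point* of that node, and give it the letter $3$.

Let $\nu$ be a normal of a run of the node $s$. We claim that

$$\langle\nu,y\rangle\le0 \tag{3.11}$$

whenever $y$ has the same letter and is one of the following:

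- a point of a run later in the list;
- a point of another spiral run of $s$, if $\nu$ belongs to a spiral run;
- a waiting point of $s$ or of a later node.

For runs on the same edge of $s$, this is Lemma 3.6(iii). There are two further cases.

*Case 1. The normal belongs to an edge $r<K$.* Marked edges all have the letter $2$. Hence distinct edges of $s$ with the same letter have no common clock. The clock of a waiting point belongs to the return edge, and different nodes have different clocks. So only the shadows contribute to (3.11).

If $y$ belongs to $s$, its shadow is a nonnegative combination of $g$ and elements of $\mathcal P_r''$. Then (P) applies.

Suppose that $y$ belongs to a later node $t$. Its shadow has the same description in terms of the data of $t$. The vector $d$ in (P) was placed in $\Sigma_s$, so it belongs to the set $\mathcal D_r''$ of $t$. It is orthogonal to the new vector $g$ of $t$. Thus (C2) gives (3.11).

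*Case 2. The normal belongs to the return edge.* Its runs are the last ones of $s$. So $y$ is a waiting point of $s$ or belongs to a later node. In either case $y\perp y^+$, because the vector $g$ and the clocks of $s$ do not occur in the path, target or vectors $\tau_i$ of $\Sigma_s$.

Also $\langle y,y^-\rangle\ge0$. This is clear for a waiting point of $s$. For a later node it follows from (C2), since $v_0\in\mathcal D_3$ in every configuration. As $-\nu$ is a nonnegative combination of $-y^+$ and $y^-$, the claim follows.

Now let $y_k$ be a point of a run with letter $i$. By (3.11), earlier runs and the other spiral runs of its node contribute at most $0$ to $\phi_i(y_k)$. All remaining later runs have normals of norm less than $\frac12\langle\nu_k,y_k\rangle$. Since $\|y_k\|\le2$, we get $\phi_i(y_k)=\langle\nu_k,y_k\rangle$. Consequently,

$$(y_{k-1},0)-(y_k,\phi_i(y_k))=\phi_i(y_k)\,(\nu_k,-1)$$

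is an outward normal to $Q_i$ at $(y_k,\phi_i(y_k))$. Therefore

$$S_iy_{k-1}=y_k. \tag{3.12}$$

If $y$ is a waiting point of $s$ with $\|y\|\le2$, only later nodes can contribute to $\phi_3(y)$. The choice of the numbers $\varepsilon_j$ gives

$$\|S_3y-y\|\le\phi_3(y)\le\frac{a_s}{20|G_s|}. \tag{3.13}$$

**Step 6. For this problem, (3.1) does not converge strongly.**

Use the anchor $u=v_0/\|v_0\|^2$. Consider a round of a node $s=s_j$ on the branch, and write $a=a_s$. We build a comparison sequence that starts and ends at $y^-$.

During the wait, apply only the maps $y\mapsto\alpha_nu+(1-\alpha_n)y$. This produces waiting points of norm at most $2$. Since $(1-a)y^-+au=\hat v_0$, the wait ends within $a^2(\|u\|+2)\le a/20$ of $\hat v_0$. Then follow the runs back to $y^-$.

Compare this sequence with the recursion (3.1). The errors are as follows.

- By (3.13), omitting $S_3$ during the wait costs at most $a/20$.
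- The jump to $\hat v_0$ costs at most $a/20$.
- By (3.10) and (3.12), omitting the anchor during the loop costs at most $a^2(\|u\|+2)\le a/20$.
- By (3.8), the remaining jumps cost at most $a/5$.

Each step of (3.1) has Lipschitz constant $1-\alpha_n$. Hence, for every round $[p,q)$ of $s$,

$$\|x_q-y^-\|\le(1-a)\|x_p-y^-\|+\tfrac25a .$$

There are at least $j/a$ rounds. At the time $q_s$ when they end,

$$\|x_{q_s}-y^-\|\le\tfrac25+O(e^{-j}).$$

Since $\langle y^-,c_0\rangle>4/5$, we obtain $\langle x_{q_s},c_0\rangle\ge1/3$ for all sufficiently long nodes $s$ on the branch. The clocks $c_0$ of these nodes are orthonormal. Hence $\{x_n\}$ has no strong limit, and $\mu^{\mathcal T}$ is not admissible.

Together with Step 4, this proves (3.5) and the theorem. □

**Remark 3.2.** Theorem 3.2 remains true for strictly positive weights. Indeed, replace $\mu_{n,i}^{\mathcal T}$ by $(1-\alpha_n^2)\mu_{n,i}^{\mathcal T}+\alpha_n^2/N$. This changes each step of (3.1) by $O(\alpha_n^2)$, so Lemma 2.3 shows that (3.5) is preserved. The weights constructed here do not have summable variation, and we make no claim about the complexity of that smaller class.

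## REFERENCES

[1] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221–239.

[2] Y. Censor, T. Elfving, N. Kopf, T. Bortfeld, The multiple-sets split feasibility problem and its applications for inverse problems, Inverse Probl. 21 (2005), 2071–2084.

[3] C. Byrne, A unified treatment of some iterative algorithms in signal processing and image reconstruction, Inverse Probl. 20 (2004), 103–120.

[4] H.S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004), 35–61.

[5] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957–961.

[6] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000), 46–55.

[7] G. Marino, H.K. Xu, A general iterative method for nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 318 (2006), 43–52.

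[8] Q. Cheng, R. Srivastava, Q. Yuan, Hybrid iterative methods for multiple sets split feasibility problems, Appl. Set-Valued Anal. Optim. 1 (2019), 135–147.

[9] T. Suzuki, A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings, Proc. Amer. Math. Soc. 135 (2007), 99–106.

[10] P.L. Combettes, Construction d'un point fixe commun à une famille de contractions fermes, C. R. Acad. Sci. Paris Sér. I Math. 320 (1995), 1385–1390.

[11] H.H. Bauschke, The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space, J. Math. Anal. Appl. 202 (1996), 150–159.

[12] S.A. Hirstoaga, Iterative selection methods for common fixed point problems, J. Math. Anal. Appl. 324 (2006), 1020–1035.

[13] A. Gibali, S. Reich, R. Zalas, Outer approximation methods for solving variational inequalities in Hilbert space, Optimization 66 (2017), 417–437.

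[14] R. Aharoni, Y. Censor, Block-iterative projection methods for parallel computation of solutions to convex feasibility problems, Linear Algebra Appl. 120 (1989), 165–175.

[15] A.S. Kechris, A. Louveau, Descriptive Set Theory and the Structure of Sets of Uniqueness, Cambridge University Press, Cambridge, 1987.

[16] I. Amemiya, T. Ando, Convergence of random products of contractions in Hilbert space, Acta Sci. Math. (Szeged) 26 (1965), 239–244.

[17] J.M. Dye, S. Reich, Unrestricted iterations of nonexpansive mappings in Hilbert space, Nonlinear Anal. 18 (1992), 199–207.

[18] H.H. Bauschke, E. Matoušková, S. Reich, Projection and proximal point methods: convergence results and counterexamples, Nonlinear Anal. 56 (2004), 715–738.

[19] E. Kopecká, V. Müller, A product of three projections, Studia Math. 223 (2014), 175–186.

[20] E. Kopecká, A. Paszkiewicz, Strange products of projections, Israel J. Math. 219 (2017), 271–286.

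[21] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham, 2017.

[22] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002), 240–256.

[23] A.S. Kechris, Classical Descriptive Set Theory, Springer, New York, 1995.

[24] T. Suzuki, Moudafi's viscosity approximations with Meir–Keeler contractions, J. Math. Anal. Appl. 325 (2007), 342–352.

[25] K. Aoyama, Y. Kimura, A note on the hybrid steepest descent methods, arXiv:1101.0881, 2011.
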